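\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{Topological sorts of LP digraphs and line shellings:\\
a dichotomy between dimensions three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
An LP digraph is an orientation of the skeleton of a polytope that a linear function induces on some realization of the polytope. Avis, Miyata and Moriyama (2011) showed that every topological sort of an LP digraph gives a shelling of the polar polytope. We ask when it gives a line shelling of some realization. For $d=3$ we prove that it always does. In fact the objective values at all vertices can be prescribed, provided only that they increase along the edges. This strengthens the theorem of Mihalisin and Klee (2000) and characterizes the line shellings of 3-polytopes up to combinatorial equivalence. For every fixed $d\ge4$ we prove that the question is complete for the existential theory of the reals, even if a linear program inducing the digraph is supplied.

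Our construction also bears on the problem of characterizing LP digraphs. Consider orientations of prisms over simple 3-polytopes that are acyclic and have the unique sink, Holt-Klee and shelling properties. Recognizing the LP digraphs among them is $\ER$-complete, their spaces of linear programs satisfy a universality theorem up to homotopy, and no sentence of monadic second-order logic singles out the LP digraphs.
\end{quote}

\begin{quote}
{\bf Keywords: LP digraphs, line shellings, Holt-Klee property, universality, polytopes}
\end{quote}

\section{Introduction}

Let $P$ be a convex polytope of dimension $d$. Our terminology is that of \cite{Z}. A \emph{realization} of $P$ is a polytope together with an isomorphism of its face lattice with that of $P$. Directing every edge of $P$ gives a \emph{polytopal digraph}, which is always considered together with the face lattice. It is an \emph{LP digraph} if, on some realization, some linear function increases strictly along every directed edge. LP digraphs record the pivots available to the simplex method. They have the following four properties.
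\begin{itemize}
\item \emph{Acyclicity}: the digraph has a topological sort, that is, an ordering of the vertices in which all edges point forward.
\item \emph{Unique sink orientation (USO)}: on every non-empty face there is exactly one source and exactly one sink.
\item \emph{Holt-Klee property} \cite{HK}: on every $k$-face, $k$ internally disjoint directed paths lead from the source to the sink.
\item \emph{Shelling property} \cite{AM}: some topological sort, read as an ordering of the facets of the polar polytope $P^*$, is a shelling.
\end{itemize}
We call a polytopal digraph with all four properties a \emph{candidate}. Mihalisin and Klee \cite{MK} proved that the first three properties characterize LP digraphs for $d=3$. Develin \cite{D} characterized the LP digraphs of crosspolytopes, and showed that almost no candidate on a high-dimensional cube is an LP digraph. Pfeifle and Ziegler \cite{PZ} found candidates that are not LP digraphs on a simple 4-polytope with seven facets.

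Avis, Miyata and Moriyama \cite{AMM} proved that if one topological sort gives a shelling, then all of them do. The shellings that come from linear functions are of a special kind, and our starting point is to ask whether the same principle holds for them.

\begin{defn}
An ordering of the vertices of $P$ is \emph{geometric} if some linear function on some realization of $P$ increases strictly along it. Equivalently, it corresponds to a line shelling of some realization of $P^*$.
\end{defn}

Thus a polytopal digraph is an LP digraph exactly when at least one of its topological sorts is geometric. Smilansky \cite{Sm} found a shelling of a 3-polytope that is not geometric, and Ishizeki and Takeuchi \cite{IT} continued the study of dimension three. All shellings of cubes are geometric \cite{D}. Our first result settles dimension three in a strong form.

\begin{thm}\label{thm:three}
Let $P$ be a 3-polytope, and let $f$ be a real function on its vertices that takes different values at adjacent vertices. Direct each edge towards the larger value. The following are equivalent.
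\begin{enumerate}
\item[(i)] $P$ has a realization in which each vertex $v$ has third coordinate $f(v)$.
\item[(ii)] The digraph has a unique source, a unique sink, and three internally disjoint directed paths between them.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:three}
Every topological sort of an LP digraph of a 3-polytope is geometric. A vertex ordering of a 3-polytope is geometric if and only if the digraph it induces satisfies (ii), and this can be tested in polynomial time.
\end{cor}

The theorem of Mihalisin and Klee prescribes the directions of the edges. Theorem~\ref{thm:three} prescribes the values themselves, and its proof does not use their theorem. When the source and the sink lie on a common triangular facet, it can be obtained by the method of \cite{CGT,Sc}.

In higher dimensions the situation is entirely different. Recall that $\ER$ is the class of problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over $\R$. It contains NP.

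\begin{thm}\label{thm:sorts}
For every fixed $d\ge4$ the following problem is $\ER$-complete. Given a rational $d$-polytope, not necessarily simple, a rational linear function with distinct values at its vertices, and a topological sort of the resulting LP digraph, decide whether this topological sort is geometric.
\end{thm}

The construction behind Theorem~\ref{thm:sorts} also addresses the characterization problem that motivates \cite{AM,AMM}. For a digraph $G$ on a simple polytope, let $\RS(G)$ be the space of linear programs inducing $G$, up to affine equivalence (see Section~2).

\begin{thm}\label{thm:prisms}
Fix $d\ge4$, and consider candidates $G$ on polytopes $Q\times[0,1]^{d-3}$, where $Q$ is a simple 3-polytope given by rational inequalities.
\begin{enumerate}
\item[(a)] Deciding whether $G$ is an LP digraph is $\ER$-complete.
\item[(b)] Every set defined by finitely many strict polynomial inequalities with integer coefficients is homotopy equivalent to $\RS(G)$ for some such $G$.
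\end{enumerate}
\end{thm}

Part (a) excludes a characterization checkable in polynomial time unless $\mathrm{P}=\ER$. The next result needs no such hypothesis. Regard a polytopal digraph as the set of non-empty faces with two relations: inclusion, and ``the vertex $v$ is the head of the edge $e$''. A \emph{monadic second-order} sentence may quantify over faces and over sets of faces. For simple 4-polytopes each of the four properties above can be expressed by such a sentence.

\begin{thm}\label{thm:mso}
No monadic second-order sentence holds for exactly the LP digraphs among the candidates on prisms over simple 3-polytopes.
\end{thm}

The closest earlier hardness results concern the realization of the polytope itself. Richter-Gebert \cite{RG} proved universality for 4-polytopes, using polytopes that are not simple, and Adiprasito and Padrol \cite{AP} proved it for simplicial polytopes of unbounded dimension. Also in unbounded dimension, Felsner, G\"artner and Tschirschnitz \cite{FGT} related orientations of $d$-polytopes with $d+2$ facets to pseudoline arrangements. In Theorem~\ref{thm:prisms} the polytope exists by Steinitz's theorem, so the whole difficulty lies in the orientation. In Theorem~\ref{thm:sorts} the orientation comes with a realization as well, and the whole difficulty lies in comparing non-adjacent vertices.

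Section~2 collects the tools. Sections 3, 4, 5 and 6 prove Theorems \ref{thm:three}, \ref{thm:prisms}, \ref{thm:sorts} and \ref{thm:mso}, respectively.

\section{Preliminaries}

Travel along a generic line, starting inside a polytope and returning through infinity. The order in which the facet hyperplanes are met is a \emph{line shelling}. If $0$ is interior to $P$, the line $\{-\lambda c:\lambda\in\R\}$ meets the facet hyperplane of $P^*$ belonging to a vertex $v$ at $\lambda=-1/(c\cdot v)$. Hence its line shelling lists the vertices by increasing $c\cdot v$. This gives the equivalence in Definition~1.

For simple polytopes the shelling property is equivalent to being an acyclic USO \cite{AM}. We also use the following standard fact.
\begin{quote}
$(*)$ Suppose that points of $\R^d$ are labelled by the vertices of a $d$-polytope $P$. Suppose that, for each facet, some hyperplane contains the points of that facet and has all other points strictly on one side. Then the points are the vertices of a realization of $P$.
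\end{quote}
In particular, the problems in Theorems \ref{thm:sorts} and \ref{thm:prisms}(a) belong to $\ER$.

Let $G$ be a digraph with a unique source on a simple $d$-polytope, and number the facets. A unique affine change of coordinates puts a linear program inducing $G$ into the \emph{normal form}
\[
\max\ x_1+\dots+x_d\quad\text{subject to}\quad x\ge0,\quad A'x\le\mathbf 1,
\]
with the source at the origin. Constants in the objective are ignored. We define $\RS(G)$ as the set of matrices $A'$ that occur. It is open, because the polytope is simple. We write $\simeq$ for homotopy equivalence; a space homotopy equivalent to the empty set is empty.

We need three known theorems. The corank bound in the first is due to van der Holst \cite{vdH}, and the rest to Lov\'asz \cite{L}, building on \cite{LS}.

\begin{thm}\label{thm:lovasz}
Let $P$ be a 3-polytope, and let $M$ be a symmetric matrix indexed by its facets with exactly one negative eigenvalue, counted with multiplicity. For $F\ne F'$ suppose that $M_{FF'}<0$ if $F$ and $F'$ share an edge, and $M_{FF'}=0$ otherwise. Then $M$ has corank at most 3.

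If the corank is 3, let $a_F\in\R^3$ be the rows of a matrix whose columns form a basis of $\ker M$. Then $P$ has a realization whose vertices $q_v$ satisfy
\[
q_v-q_u=M_{FF'}\,(a_F\times a_{F'})
\]
whenever the edge from $u$ to $v$ has $F$ on its left and $F'$ on its right.
\end{thm}

\begin{thm}[Tutte, Maxwell; see {\cite[Sections 12--13]{RG}}]\label{thm:tutte}
Let $T$ be a plane triangulation whose outer triangle has been drawn, and give its inner edges weights $\omega_{uv}>0$. There are unique positions $p_v=(x_v,y_v)$ for the inner vertices such that $\sum_u\omega_{uv}(p_u-p_v)=0$ at each inner vertex $v$. They give a straight-line drawing of $T$.

There is a unique continuous function $h$ on the outer triangle that vanishes on its boundary, is affine on each inner face, and whose gradient jumps by
\begin{equation}\label{eq:jump}
\omega_{uv}\,(y_v-y_u,\ x_u-x_v)
\end{equation}
when an inner edge from $u$ to $v$ is crossed from left to right. This function is convex.
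\end{thm}

Let $\chi$ assign a sign $+$ or $-$ to each triple $i<j<k$ in $\{1,\dots,n\}$, where $n\ge3$. Let $X(\chi)$ be the set of sequences of $n$ points $(\alpha_i,\beta_i)$ with $\alpha_1<\dots<\alpha_n$ in which every triple has the orientation given by $\chi$.

\begin{thm}[Mn\"ev \cite{Mn}, Shor \cite{Sh}]\label{thm:mnev}
Deciding whether $X(\chi)\neq\emptyset$ is $\ER$-complete. Every set defined by finitely many strict polynomial inequalities with integer coefficients is homotopy equivalent to some $X(\chi)$.
\end{thm}

This is usually stated for uniform oriented matroids of rank 3. To translate, reorient and relabel such a matroid on $\{0,\dots,n\}$ so that all bases $(0,i,j)$ with $i<j$ are positive. Its realizations can then be written as $(0,0,1)$ together with positive multiples of vectors $(1,\alpha_i,\beta_i)$. The multiples, and the normalization of the first and last point to $(0,0)$ and $(1,0)$, contribute only contractible factors.

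\begin{lem}\label{lem:top}
(a) If an open set $U\subseteq\R^k\times\R^l$ has convex fibres over $\R^k$, then the projection of $U$ onto its image is a homotopy equivalence.

(b) Let $Y\subseteq\R^k$ and $U\subseteq Y$ be open. Let $h_\lambda:Y\to Y$, $0<\lambda\le1$, be a continuous family with $h_1=\mathrm{id}$. Suppose that for each $y\in Y$ the set $\{\lambda:h_\lambda(y)\in U\}$ is a non-empty interval with left endpoint $0$. Then $U\simeq Y$.
\end{lem}
\begin{proof}
In (a), a partition of unity gives a continuous section, and $U$ retracts to it linearly. In (b), a partition of unity gives a continuous function $\lambda(y)$ with $h_{\lambda(y)}(y)\in U$. Decreasing $\lambda$ from $1$ to $\lambda(y)$ deforms $Y$ into $U$ and keeps $U$ inside $U$.
\end{proof}

\section{Topological sorts in dimension three}

The implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:three} is the theorem of Holt and Klee. In this section we assume (ii), and denote the source and sink by $s$ and $t$. The digraph is acyclic, so every edge lies on a directed $s$--$t$ path. We first find a directed subdivision of a tetrahedron.

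\begin{lem}\label{lem:ear}
There are internally disjoint directed $s$--$t$ paths $\pi_1,\pi_2,\pi_3$ and a directed path from an interior vertex of $\pi_1$ to an interior vertex of $\pi_2$ that otherwise avoids all three.
\end{lem}
\begin{proof}
Extend the three paths of (ii) to a maximal family of internally disjoint directed $s$--$t$ paths $\pi_i$, and give the interior vertices of $\pi_i$ colour $i$. At least two colours occur. If some directed path joins vertices of different colours, a shortest such path proves the lemma. Assume that none does.

For $v\ne s,t$ let $C(v)$ be the set of colours occurring on directed paths through $v$. By maximality, every directed $s$--$t$ path with an interior vertex contains a coloured vertex. Hence $C(u)\cap C(v)\neq\emptyset$ for each edge $uv$ avoiding $s$ and $t$. The skeleton is 3-connected, so it stays connected when $s$ and $t$ are removed. Therefore some $C(v)$ contains two colours. By our assumption, the two vertices witnessing this both precede $v$ or both follow $v$. Reversing all edges if necessary, we may suppose that they precede it.

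Now let $v\neq t$ be the first vertex, in a topological sort, that is reachable from two colours $i\ne j$. No coloured vertex is reachable from $v$, and $v$ is uncoloured. Take paths $\gamma_i,\gamma_j$ to $v$ whose first vertices have colours $i,j$ and whose other vertices are uncoloured. They meet only at $v$, by the choice of $v$. Reroute $\pi_j$ along $\gamma_j$ and then along any directed path from $v$ to $t$. The family stays internally disjoint, and $\gamma_i$ is the required extra path.
\end{proof}

We now deform a matrix until its corank reaches 3. Raising the corank by a continuous deformation is an idea also used by Lov\'asz and Schrijver \cite{LS2}. Here the deformation has to preserve the prescribed values $f$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For an edge $e=(u,v)$ put $f_e=f(v)-f(u)>0$. Let $\Theta$ be the convex set of $s$--$t$ flows $\theta$ of value $2\pi$ with $0<\theta_e<\pi$ on every edge. For $\theta\in\Theta$ define a symmetric matrix $M=M(\theta)$ indexed by the facets. Put $M_{FF'}=-f_e/\sin\theta_e$ if $F\cap F'$ is the edge $e$, put $M_{FF}=\sum_{e\subset F}f_e\cot\theta_e$, and let all other entries be zero. Its quadratic form is
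\begin{equation}\label{eq:form}
x^TMx=\frac12\sum_{e=F\cap F'}f_e\Bigl(\cot\frac{\theta_e}2\,(x_F-x_{F'})^2-\tan\frac{\theta_e}2\,(x_F+x_{F'})^2\Bigr).
\end{equation}
Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Taking $x=\mathbf 1$ shows that $\lambda_1<0$.

The net flow at each vertex is a multiple of $2\pi$. We can therefore choose unit vectors $n_F\in\R^2$ such that crossing an edge $e$ from left to right rotates $n_F$ by $\theta_e$. For every facet $F$,
\[
\sum_{F'}M_{FF'}\,n_{F'}
=\sum_{e=F\cap F'}\frac{f_e}{\sin\theta_e}(\cos\theta_e\,n_F-n_{F'})
=-\Bigl(\sum_{e\subset F}\pm f_e\Bigr)n_F^\perp=0 .
\]
Here the sign is $+$ when $F$ is on the left of $e$, so the last sum is the total change of $f$ around $F$. Adjacent $n_F$ are not parallel. Thus the two coordinates of the $n_F$ give two independent vectors in $\ker M$.

\medskip\noindent\emph{A flow with $\lambda_4>0$.}
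Send $2\pi/3$ along each of $\pi_1,\pi_2,\pi_3$. Let $\theta^0$ be $1-\delta$ times this flow plus $\delta$ times a fixed positive flow of value $2\pi$. For small $\delta>0$ we have $\theta^0\in\Theta$. The three paths cut the boundary of $P$ into three regions. Consider the vectors $x$ that vanish at one chosen facet in each region. On this subspace of codimension 3, the sum of $(x_F-x_{F'})^2$ over the edges off the paths is positive definite. As $\delta\to0$, the coefficients of these squares in \eqref{eq:form} tend to $+\infty$, and all other coefficients stay bounded. Hence $\lambda_4(\theta^0)>0$ for small $\delta$. Fix such a $\theta^0$.

\medskip\noindent\emph{A flow with $\lambda_4\le0$.}
Let the extra path of Lemma~\ref{lem:ear} go from $u$ to $v$. Together with $\pi_1,\pi_2,\pi_3$ it forms a subdivision of the complete graph on $s,u,v,t$. Send $\pi/2$ along each of the four routes $sut$, $svt$, $st$ and $suvt$. The branches $su$ and $vt$ then carry $\pi$, and the other branches carry $\pi/2$. Let $\theta^1\in\Theta$ be $1-\delta$ times this flow plus $\delta\theta^0$.

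The subdivision has four regions. Two border $su$ and the other two border $vt$. Let $x$ equal $a$ on the facets of the first two regions and $b$ on the others. In \eqref{eq:form}, the edges outside the subdivision contribute at most $0$. The edges of $su$ and $vt$ contribute multiples of $a^2$ and of $b^2$ whose coefficients tend to $-\infty$ as $\delta\to0$. The remaining coefficients are bounded. So for small $\delta$ the matrix $M(\theta^1)$ has at least two negative eigenvalues. It also has two zero eigenvalues, whence $\lambda_4(\theta^1)\le0$.

\medskip
Let $\theta$ be the first point on the segment from $\theta^0$ to $\theta^1$ at which $\lambda_4=0$. Before this point there are exactly three non-positive eigenvalues, so $\lambda_2=\lambda_3=0$. By continuity, $\lambda_1<0=\lambda_2=\lambda_3=\lambda_4$ at $\theta$. Theorem~\ref{thm:lovasz} applies to $M(\theta)$, and we may choose the basis of the kernel so that the first two coordinates of $a_F$ form $n_F$. For each edge $e=(u,v)$, the third coordinate of $q_v-q_u$ is then
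\[
-\frac{f_e}{\sin\theta_e}\det(n_F,n_{F'})=-f_e .
\]
A translate of the polytope with vertices $-q_v$ satisfies (i).
\end{proof}

Corollary~\ref{cor:three} follows by letting $f(v)$ be the position of $v$ in the ordering. Condition (ii) is tested by a maximum flow computation.

\section{Construction of polytopal digraphs on prisms}

We pass from prisms to signed planar digraphs, from these to inequalities among points on a line, and finally to the spaces $X(\chi)$.

\subsection{Prism operation}

\begin{defn}
Let $G$ be a candidate on a simple $k$-polytope $Q$, and let $\tau$ assign a sign to each vertex. The digraph $G^\tau$ on $Q\times[0,1]$ agrees with $G$ on the bottom facet and on the top facet. The \emph{lateral} edge over $v$ points upward if $\tau(v)=+$ and downward otherwise.
\end{defn}

A directed cycle in $G^\tau$ would project to a closed walk in $G$, so $G^\tau$ is acyclic. The sinks of a face $F\times[0,1]$ lie over the sink of $F$, and exactly one of those two vertices is a sink. The same holds for sources. Thus $G^\tau$ is an acyclic USO, and it has the shelling property. For the Holt-Klee property we adapt an argument of Develin \cite[Section 2.2]{D}.

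\begin{lem}\label{lem:paths}
Let $F$ be a $j$-face of $Q$, $j\ge1$, with $j$ internally disjoint directed paths from its source $a$ to its sink $b$. Suppose that $\tau(a)\ne\tau(b)$, or that all but at most one of the paths have an interior vertex of sign $\tau(a)=\tau(b)$. Then $F\times[0,1]$ has $j+1$ such paths.
\end{lem}
\begin{proof}
In the first case, the source and sink of $F\times[0,1]$ lie in the same copy of $F$. Use $j$ paths in that copy and one through the other copy. In the second case, use the exceptional path (or any path, if none is exceptional) twice, changing copies once at $a$ and once at $b$. On each other path, change copies at the given interior vertex.
\end{proof}

Let the program $\max\{c\cdot x:Ax\le b\}$ induce $G$. If $b$ moves with velocity $g$, then a vertex $v$ moves with velocity $e_v=A_v^{-1}g_v$, where the subscript on $A$ and $g$ selects the rows tight at $v$. We call $g$ a \emph{$\tau$-perturbation} if $c\cdot e_v$ has sign $\tau(v)$ for every $v$. Let $\RS_\tau(G)\subseteq\RS(G)$ be the open set of programs that have a $\tau$-perturbation.

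\begin{lem}\label{lem:prism}
$\RS(G^\tau)\simeq\RS_\tau(G)$.
\end{lem}
\begin{proof}
A program inducing $G^\tau$ can be written, in coordinates $(x,x_0)\in\R^k\times\R$, as
\[
\max\ c\cdot x\quad\text{subject to}\quad Ax\le b+x_0g,\quad x_0\ge0,\quad \ell(x,x_0)\ge0 .
\]
Here $(A,b,c)$ is the normal form of the bottom facet, and the affine function $\ell$ defines the top facet. The only choices are a shear $x\mapsto x+x_0a$ with $c\cdot a=0$, and positive scalings of $x_0$ and $\ell$. So the open set of all such triples $(A,g,\ell)$ is homeomorphic to $\RS(G^\tau)\times\R^{k+1}$. The lateral edge over $v$ has direction $\hat e_v=(e_v,1)$, so $g$ is a $\tau$-perturbation.

Conversely, fix a member of $\RS_\tau(G)$ and a $\tau$-perturbation $g$. We determine the possible $\ell$, writing $\bar\ell$ for the linear part. Follow the ray from $(v,0)$ in direction $\hat e_v$ until a further inequality of $Ax\le b+x_0g$ becomes tight. It is necessary that $\ell(v,0)>0$ and that $\ell$ be negative at that point. If there is no such point, the second condition reads $\bar\ell(\hat e_v)<0$.

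These conditions suffice to give a prism. Indeed, the points $(v,0)$ and the zeros of $\ell$ on the rays are then simple vertices with the correct incidences. Each has $k+1$ neighbours among these points, so by connectivity there are no other vertices.

If $(u,v)$ is an edge of $G$ and $w=(v-u,0)$, the top edge over it has direction $-\bar\ell(\hat e_u)\,w+\bar\ell(w)\,\hat e_u$. Its orientation is therefore one more strict linear condition on $\ell$. Thus the possible $\ell$ form a convex set, and this set contains $1-x_0/\delta$ for small $\delta>0$. The $\tau$-perturbations of a given program also form a convex set. Apply Lemma~\ref{lem:top}(a) twice.
\end{proof}

\subsection{Diagrams}

\begin{defn}
A \emph{diagram} $D$ is an acyclic plane digraph without parallel edges that has a unique source $s$ and a unique sink $t$. Its outer boundary consists of an edge $s\to t$ on the left and a path $s\to r\to t$ on the right. Some inner triangular faces carry a sign, and every vertex lies on an unsigned inner face.
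\end{defn}

A function $y$ on the vertices is \emph{admissible} if it increases strictly along the edges and $(y_s,y_r,y_t)=(-1,0,1)$. For a second function $g$ and vertices with $y_u<y_v<y_w$, put
\[
[u,v,w]_g=\frac{g_w-g_v}{y_w-y_v}-\frac{g_v-g_u}{y_v-y_u}.
\]
Let $Y(D)$ be the open set of admissible $y$ for which there is a $g$ such that $[u,v,w]_g$ has the prescribed sign on every signed triangle $u\to v\to w$. We call $v$ the \emph{middle vertex} of this triangle and $u\to w$ its \emph{long edge}.

As in any planar $st$-graph, each inner face $E$ is bounded by a left and a right directed path with a common first vertex $s_E$ and a common last vertex \cite{TT}. In each unsigned inner face $E$ insert a vertex $o_E$, an edge $s_E\to o_E$, and edges from $o_E$ to all other vertices of $E$. Give the two new triangles at $s_E$ the sign $-$, and the other new triangles the sign $+$. The result is an acyclic triangulation $T$ with all inner faces signed.

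Define $Y(T)$ in the same way as $Y(D)$. The new sign conditions hold as soon as the values $g(o_E)$ are large, and each $y(o_E)$ ranges over a non-empty interval. Hence $Y(T)\simeq Y(D)$.

Add one more vertex $o$, adjacent to $s,r,t$, to obtain a triangulated sphere. Let $Q$ be the dual simple 3-polytope, so that the vertices of $Q$ are the triangles. Define a digraph $G$ on $Q$ by crossing every edge of $T$ from left to right, and by
\[
ost\to osr\to ort,\qquad ost\to ort .
\]
For an inner triangle $F$ of $T$, let $\tau(F)$ be its sign if $F$ lies to the left of its long edge, and the opposite sign otherwise. Put $\tau(ost)=-$ and $\tau(osr)=\tau(ort)=+$. Finally, put $G_D=G^\tau$.

The next proof chooses weights so as to prescribe one coordinate of a Tutte drawing. This device is due to Chrobak, Goodrich and Tamassia \cite{CGT}; see also \cite{Sc}.

\begin{prop}\label{prop:diagram}
$G$ is an LP digraph, and $\RS(G_D)\simeq Y(D)$. Moreover, there is a topological sort $\rho$ of $G$, independent of the signs, with the following property. Each admissible $y$ on $T$ yields a program that orders the vertices of $Q$ by $\rho$, and this program has a $\tau$-perturbation if $y\in Y(T)$. Both $\rho$ and, for rational $y$, the program can be computed in polynomial time.
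\end{prop}
\begin{proof}
\emph{Coordinates.} Consider a program inducing $G$, with objective $c$ and outer facet normals $n_v$. Since $ost$ is the source, $-c$ is a positive combination of $n_o,n_s,n_t$. Since $ort$ is the sink, $c$ is a positive combination of $n_o,n_r,n_t$. Adding these relations shows that $n_s,n_r,n_t$ form a basis whose cone contains $-n_o$ in its interior. The three normal cones at the facet $o$ fill the complement of this cone, so the other normal cones triangulate it.

The edges of $G$ dual to $sr$ and $rt$ enter the facet $o$, and the edge dual to $st$ leaves it. This says exactly that the coordinates of $c$ in the basis $n_s,n_r,n_t$ have signs $-,+,-$. Scale the three normals so that $c=n_r-(n_s+n_t)/2$. There are now unique affine coordinates $(\xi,\eta,\zeta)$ in which the objective is $\xi$ and the inequalities are
\begin{equation}\label{eq:Q}
x_v\xi+y_v\eta+\zeta\le h_v\quad(v\in T),\qquad x_o\xi+y_o\eta+\zeta\ge h_o,
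\end{equation}
with $h_s=h_r=h_t=0$ and with the points $p_v=(x_v,y_v)$ satisfying $p_s=(0,-1)$, $p_r=(1,0)$, $p_t=(0,1)$.

The vertex belonging to a triangle is the coefficient vector of the affine function that interpolates $h$ on that triangle. A system \eqref{eq:Q} with $p_o$ inside the outer triangle realizes $Q$ exactly when:
\begin{itemize}
\item the points $p_v$, $v\in T$, give a straight-line drawing of $T$;
\item the piecewise affine extension of $h$ over this drawing is convex and bends along every inner edge;
\item $h_o$ is smaller than the value at $p_o$ of each of its affine pieces, which forces $h_o<0$.
\end{itemize}

\emph{Orientation.} The gradient jumps of $h$ have the form \eqref{eq:jump} with $\omega_{uv}>0$. They sum to zero around each inner vertex, so the drawing and $h$ are those that Theorem~\ref{thm:tutte} gives for these weights. If $F$ and $F'$ lie to the left and right of an inner edge $u\to v$, then
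\begin{equation}\label{eq:flow}
\xi(F')-\xi(F)=\omega_{uv}(y_v-y_u).
\end{equation}
So the corresponding edges of $Q$ are directed as in $G$ exactly when $y$ is admissible. The objective values at $ost$, $osr$, $ort$ are
\begin{equation}\label{eq:outer}
\frac{h_o}{x_o},\qquad\frac{-h_o}{1-x_o+y_o},\qquad\frac{-h_o}{1-x_o-y_o}.
\end{equation}
Thus the edges of the facet $o$ are directed as in $G$ exactly when $y_o>0$. For fixed remaining data, the possible triples $(x_o,y_o,h_o)$ form a non-empty convex set.

\emph{Parametrization.} Let $C$ be the convex set of functions $\xi$ on the inner triangles, modulo constants, that increase from left to right across every inner edge. It is non-empty: cover the edges of $T$ by directed $s$--$t$ paths, and count the paths that have a given triangle on their right.

Given an admissible $y$ and $\xi\in C$, equation \eqref{eq:flow} defines positive weights. The differences of $\xi$ around an inner vertex $v$ sum to zero, so $\sum_u\omega_{uv}(y_u-y_v)=0$. By uniqueness, the drawing of Theorem~\ref{thm:tutte} has second coordinates $y$. Hence the pairs consisting of a drawing with admissible $y$ and a function $h$ as above correspond homeomorphically to the pairs $(y,\xi)$. In particular, $G$ is an LP digraph.

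\emph{Perturbations.} Let $h$ move with velocity $g$. The velocity of a vertex $F$ is the coefficient vector $(\xi',\eta',\zeta')$ of the affine function that interpolates $g$ on $F$. For an inner triangle $u\to v\to w$ this gives
\[
[u,v,w]_g=\xi'\,[u,v,w]_x .
\]
The last factor is positive if the triangle lies to the left of its long edge, and negative otherwise. So $\xi'$ has sign $\tau(F)$ exactly when $[u,v,w]_g$ has the sign of $F$. By the computation in \eqref{eq:outer}, the three remaining vertices get the signs $-,+,+$ once $g_o$ is sufficiently negative. Thus a $\tau$-perturbation exists exactly when $y\in Y(T)$. Lemmas \ref{lem:top}(a) and \ref{lem:prism} give
\[
\RS(G_D)\simeq\RS_\tau(G)\simeq Y(T)\times C\simeq Y(D).
\]

For the last assertions, let $\xi$ number the inner triangles in a topological order, and take $h_o$ sufficiently negative. Whatever $y$ is, the vertices then appear in the order $\rho$ consisting of $ost$, the inner triangles in the order of $\xi$, then $osr$ and $ort$. Computing the program only requires solving linear equations.
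\end{proof}

\begin{lem}\label{lem:candidate}
$G_D$ is a candidate for every diagram $D$.
\end{lem}
\begin{proof}
Since $G$ is an LP digraph, it remains to verify the hypothesis of Lemma~\ref{lem:paths} for the faces of $Q$. It is trivial for edges. It holds for $Q$ and for the facets $o,s,t$, because their source is $ost$ and their sink is $osr$ or $ort$. For any other facet it suffices that the source and sink have opposite values of $\tau$, or that a third vertex has the same value as one of them. For the facet $r$, whose sink is $ort$, the vertex $osr$ serves.

For an inner vertex $v$ of $T$, the source and sink of the facet $v$ are the two triangles with middle vertex $v$. Within an unsigned face $E$ of $D$, the definitions give $\tau=+$ on the new triangles along the left path and $\tau=-$ on those along the right path. So the source and sink of the facet $o_E$ have opposite values.

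Any other inner vertex $v$ lies on an unsigned face $E$, and hence on two of its new triangles. If $v$ is the first or last vertex of $E$, these triangles have opposite values and $v$ is the middle vertex of neither. One of them then agrees with the source. Otherwise they have equal values, and $v$ is the middle vertex of exactly one of them.
\end{proof}

\subsection{Hexagon systems}

For $z_1<\dots<z_6$ write $z_{ji}=z_j-z_i$, and put
\[
\Delta(z)=z_{32}z_{54}z_{61}-z_{21}z_{43}z_{65},\qquad
\Psi(z)=\frac{z_{32}z_{54}z_{61}}{z_{21}z_{43}z_{65}} .
\]
Then $\Delta$ has the sign of $\Psi-1$. Each variable occurs in one factor of the numerator and one of the denominator. Inspecting these quotients shows that
\begin{equation}\label{eq:mono}
\Psi\text{ increases in }z_1,z_3,z_5\text{ and decreases in }z_2,z_4,z_6 .
\end{equation}

\begin{defn}
A \emph{hexagon system} $H$ on $N$ variables is a set of pairs $(I,\epsilon)$, where $I$ is a sextuple $i_1<\dots<i_6$ in $\{1,\dots,N\}$ and $\epsilon$ is a sign. Its solution set $Z(H)$ consists of all $z$ with $-1<z_1<\dots<z_N<1$ such that $\Delta(z_{i_1},\dots,z_{i_6})$ has sign $\epsilon$ for each $(I,\epsilon)\in H$.
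\end{defn}

For hexagon systems $H\subseteq H_0$ we construct a diagram $D(H_0,H)$. Its underlying digraph depends only on $H_0$. It has one gadget for each member of $H_0$, and wires that carry a lower and an upper bound for each variable through all the gadgets.

\medskip\noindent\emph{Bars.}
There are $2N$ levels. A \emph{bar} from level $k$ to level $l>k$ has vertices $w_j$ for $5k\le j\le5l$, and edges $w_j\to w_{j+1}$ and $w_j\to w_{j+2}$. Draw $w_j$ at height $j$, on the left side of the bar for even $j$ and on the right side for odd $j$. The bar is then a strip of triangles $w_{j-1}w_jw_{j+1}$. The level of $w_j$ is $\lfloor j/5\rfloor$.

\medskip\noindent\emph{Gadgets.}
For $(I,\epsilon)\in H_0$ define six levels by
\[
(k_1,\dots,k_6)=
\begin{cases}
(2i_1-1,\ 2i_2,\ 2i_3-1,\ 2i_4,\ 2i_5-1,\ 2i_6)&\text{if }\epsilon=+,\\
(2i_1,\ 2i_2-1,\ 2i_3,\ 2i_4-1,\ 2i_5,\ 2i_6-1)&\text{if }\epsilon=-.
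\end{cases}
\]
The gadget consists of five bars, listed here from left to right. The bar named $abc$ runs from level $k_a$ to level $k_c$, and all its triangles get the sign shown.
\[
\begin{array}{c|ccccc}
\text{bar}&156&123&345&234&246\\\hline
\text{sign}&-&+&-&\epsilon&+
\end{array}
\]
There is one exception. The second lowest triangle of the bar $246$ is called the \emph{switch}. It gets the sign $+$ (``on'') if $(I,\epsilon)\in H$, and the sign $-$ (``off'') otherwise. Place all the gadgets side by side.

\medskip\noindent\emph{Wires.}
To the left of the gadgets draw the \emph{spine} $s\to v_1\to\dots\to v_N\to t$. To their right draw a path $s\to v'_1\to\dots\to v'_{2N}\to t$. Wire $k$ is a path between $v_{\lceil k/2\rceil}$ and $v'_k$ that visits, from left to right, all bars meeting level $k$. If a bar begins or ends at level $k$, the wire passes through its vertex $w_{5k}$. Otherwise the wire crosses the bar along the edge $w_{5k}\to w_{5k+1}$. The remaining edges of the wire are new. Even wires are directed from left to right and odd wires from right to left, which agrees with the crossing edges. Add the outer edges $s\to t$ and $s\to r\to t$. The resulting digraph is plane.

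\medskip\noindent\emph{Junctions.}
Within a gadget, the wires $k_1,\dots,k_6$ meet the bars in the following orders.
\[
\begin{array}{ll@{\qquad}ll}
k_1:&\mathbf{156},\mathbf{123}&k_4:&156,\mathbf{345},\mathbf{234},\mathbf{246}\\
k_2:&156,\mathbf{123},\mathbf{234},\mathbf{246}&k_5:&\mathbf{156},\mathbf{345},246\\
k_3:&156,\mathbf{123},\mathbf{345},\mathbf{234},246&k_6:&\mathbf{156},\mathbf{246}
\end{array}
\]
On wire $k_a$, the bars whose names contain $a$ are shown in bold. They are consecutive, and when there are three of them, the wire meets the middle one in a single vertex. Contract the wire edges between them. This produces one vertex $J_a$ common to these bars. The bar $abc$ now begins at $J_a$, contains $J_b$ and ends at $J_c$.

\medskip
We check that the result $D(H_0,H)$ is a diagram. The only bar edges with both ends on wires are the crossing edges, so the contractions create no parallel edges. A topological sort starts with $s$ and ends with $r,t$. In between it lists, for $k=1,\dots,2N$, the vertices of wire $k$ not yet listed, in their order along the wire, and then the other vertices of level $k$ by index. Every vertex except $s$ and $t$ has an incoming and an outgoing edge. Finally, different bars share no edge, so every vertex lies on an unsigned inner face.

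\begin{lem}\label{lem:gadget}
Let $y$ be admissible. If the switch of a gadget is off, then some $g$ satisfies all sign conditions of that gadget. If the switch is on, such a $g$ exists exactly when $\Delta(y(J_1),\dots,y(J_6))$ has sign $\epsilon$.
\end{lem}
\begin{proof}
Write $y_a=y(J_a)$ and $[abc]=[J_a,J_b,J_c]_g$. The bars force $y_1<\dots<y_6$. Put $\mu=y_{65}/y_{64}\in(0,1)$. The Appendix verifies the identity
\begin{equation}\label{eq:identity}
[246]+\mu\frac{y_{21}}{y_{51}}[123]-\mu[156]-\Bigl(1-\mu\frac{y_{41}}{y_{51}}\Bigr)[345]
=\frac{\Delta(y_1,\dots,y_6)}{y_{42}\,y_{51}\,y_{64}}\,[234].
\end{equation}
The four quantities $[123],[234],[345],[156]$ can be given arbitrary values, by choosing $g$ at $J_3,J_4,J_5,J_6$ in turn.

On a bar $abc$, the quantities $[w_{j-1},w_j,w_{j+1}]_g$ are the successive changes in the slope of $g$ as a function of $y$. They can be chosen freely, and they determine $g$ on the bar up to an affine function of $y$. Moreover, $[abc]$ is a combination of all of them with positive coefficients. Consequently, given values at $J_a,J_b,J_c$ extend to a bar of constant sign exactly when $[abc]$ has that sign. They always extend to a bar carrying both signs. Different bars share only junctions, so this settles the case where the switch is off.

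Let the switch be on. If $g$ exists, the left side of \eqref{eq:identity} is positive and $[234]$ has sign $\epsilon$, so $\Delta$ has sign $\epsilon$. Conversely, let $\Delta$ have sign $\epsilon$. Choose $[123]=1$, $[156]=[345]=-1$, and $[234]$ of sign $\epsilon$ and large absolute value. Then \eqref{eq:identity} gives $[246]>0$.
\end{proof}

\begin{prop}\label{prop:hexagon}
Let $D=D(H_0,H)$. The map $y\mapsto z(y)=(y(v_1),\dots,y(v_N))$ sends $Y(D)$ onto $Z(H)$, and $Y(D)\simeq Z(H)$.
\end{prop}
\begin{proof}
Different gadgets are disjoint, so $Y(D)$ consists of the admissible $y$ that satisfy the condition of Lemma~\ref{lem:gadget} for each member of $H$. Let $y\in Y(D)$ and $z=z(y)$. We have $y\le z_i$ on wire $2i-1$ and $y\ge z_i$ on wire $2i$. Move the six junction values of a gadget towards $z_{i_1},\dots,z_{i_6}$. By \eqref{eq:mono} and the choice of levels, this increases $\Psi$ if $\epsilon=+$ and decreases it if $\epsilon=-$. Hence $z\in Z(H)$.

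Let $\hat y$ equal $z_i$ at $v_i$ and on the levels $2i-1$ and $2i$, and let it agree with $y$ at $s,r,t$. It increases weakly along the edges. The same monotonicity shows that
\[
h_\lambda(y)=\hat y+\lambda(y-\hat y)\in Y(D)\qquad(0<\lambda\le1).
\]

For $z\in Z(H)$ let $\delta(z)>0$ be its distance from $\R^N\setminus Z(H)$ in the maximum norm. Let $U$ be the open set of admissible $y$ with $z(y)\in Z(H)$ and $\|y-\hat y\|_\infty<\delta(z(y))$. The six junctions of a gadget belong to six different variables, so $U\subseteq Y(D)$. Lemma~\ref{lem:top}(b) gives $U\simeq Y(D)$.

The fibre of $U$ over each $z\in Z(H)$ is convex. It is also non-empty: perturb $\hat y$ slightly according to the topological sort above, keeping its values at $s,r,t$ and the $v_i$. Lemma~\ref{lem:top}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prisms}}

Let $N=2n$. Let $H_0$ consist of all sextuples $(i,j,k,n+i,n+j,n+k)$ with $i<j<k\le n$, each taken with both signs. Given $\chi$, let $H_\chi\subset H_0$ select the sign $\chi(i,j,k)$ for each sextuple. The next lemma rests on the classical criterion for three chords of a conic to be concurrent.

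\begin{lem}\label{lem:chords}
$Z(H_\chi)\simeq X(\chi)$.
\end{lem}
\begin{proof}
Let $Z'$ be defined like $Z(H_\chi)$, but without the bounds $\pm1$. Scaling towards $0$ and Lemma~\ref{lem:top}(b) give $Z(H_\chi)\simeq Z'$.

For $z_1<\dots<z_{2n}$ put $\alpha_i=z_i+z_{n+i}$ and $\beta_i=z_iz_{n+i}$. The line $y=\alpha_ix-\beta_i$ meets the parabola $y=x^2$ at the abscissae $z_i$ and $z_{n+i}$. Two chords cross exactly when their endpoints interlace. So increasing sequences $z$ correspond homeomorphically to sequences of $n$ lines, with increasing slopes, that cross pairwise strictly above the parabola. By the Appendix,
\begin{equation}\label{eq:det}
\det\begin{pmatrix}1&\alpha_i&\beta_i\\1&\alpha_j&\beta_j\\1&\alpha_k&\beta_k\end{pmatrix}
=\Delta(z_i,z_j,z_k,z_{n+i},z_{n+j},z_{n+k}).
\end{equation}
Thus $Z'$ is homeomorphic to the open part of $X(\chi)$ in which all crossings lie above the parabola. The homotheties with centre $(0,1)$ and ratio $\lambda\in(0,1]$ act on the lines and preserve $X(\chi)$. The region above the parabola is convex and contains the centre, so Lemma~\ref{lem:top}(b) applies.
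\end{proof}

Put $D=D(H_0,H_\chi)$. It has $O(n^4)$ vertices. The digraph $G_D$ and a rational realization of $Q$ can be computed in polynomial time, and $G_D$ is a candidate by Lemma~\ref{lem:candidate}. Propositions \ref{prop:diagram} and \ref{prop:hexagon} and Lemma~\ref{lem:chords} give
\[
\RS(G_D)\simeq Y(D)\simeq Z(H_\chi)\simeq X(\chi).
\]
For $d=4$, both parts of the theorem now follow from Theorem~\ref{thm:mnev}.

For $d>4$, apply the prism operation $d-4$ more times with all signs $+$. By Lemma~\ref{lem:paths} the result is a candidate, since at most one path in a disjoint family is a single edge. The vector $g=Ac$ is always a perturbation with all signs $+$, so by Lemma~\ref{lem:prism} the homotopy type does not change. \qed

\section{Topological sorts in dimension four}

Keep $H_0$ as in Section~4.4. As $H\subseteq H_0$ varies, the digraphs $G_{D(H_0,H)}$ live on one prism $Q\times[0,1]$ and differ only on the lateral edges over the switches. We now destroy these edges while keeping their endpoints. The setting of the switches is then invisible in the digraph, but it can still be read from a vertex ordering.

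\subsection{Hiding an edge}

Let $P$ be a realization of the prism, and let $q_F$ be its bottom vertex belonging to a triangle $F$. Let $F$ be a switch. The lateral edge over $F$ lies in three lateral facets $A,A',A''$, where $A$ belongs to the middle vertex of $F$. That vertex has four neighbours in its bar, so $A$ is a prism over a polygon with at least four sides. Different switches involve disjoint triples of facets. Let $F'$ be the other triangle on the long edge of $F$, and put
\[
m_F=(\text{midpoint of the lateral edge over }F)+\delta\,(q_F-q_{F'}).
\]
For small $\delta>0$ this point lies on the hyperplanes of $A'$ and $A''$, beyond $A$, and beneath all other facets. Let $\widehat P$ be the convex hull of $P$ and all the points $m_F$.

By the beneath-beyond rule, adding $m_F$ enlarges $A'$ and $A''$. It replaces $A$ by the pyramids with apex $m_F$ over those 2-faces of $A$ that do not contain the lateral edge over $F$. The hyperplanes of these pyramids tend to that of $A$ as $\delta\to0$, so the modifications at different switches do not interfere. Thus the combinatorial type of $\widehat P$ does not depend on $P$ once $\delta$ is small, and the same $\delta$ works for all prisms near $P$.

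The top and bottom facets are unchanged, so all old vertices survive. The lateral edge over a switch becomes a diagonal of the pentagonal face $\operatorname{conv}((A'\cap A'')\cup\{m_F\})$. Its endpoints are therefore not adjacent in $\widehat P$.

\begin{lem}\label{lem:delete}
In any realization of $\widehat P$, the old vertices are the vertices of a realization of $Q\times[0,1]$.
\end{lem}
\begin{proof}
We use $(*)$. Only the removed facets $A$ need a hyperplane. Number the lateral edges of $A$ cyclically as $e_0,\dots,e_{k-1}$, where $e_0$ is the hidden edge and $k\ge4$. The bottom and top polygons of $A$ are 2-faces of $\widehat P$. So are the quadrilaterals between $e_1,e_2$ and between $e_2,e_3$.

Let $L$ be the hyperplane spanned by the bottom polygon and the top end of $e_2$. It contains three vertices of each of the two quadrilaterals, and hence both quadrilaterals. It then contains three vertices of the top polygon, and hence all vertices of $A$.

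The bottom polygon is the ridge between the bottom facet and a pyramid with apex $m_F$. Project along this ridge to a plane. The polytope maps into an angle whose sides are the images of these two facets. The top end of $e_2$ lies on neither facet, so $L$ maps to a line through the apex and the interior of the angle. Thus $L$ strictly separates $m_F$ from all bottom vertices outside $A$. The same argument at the top polygon treats the top vertices outside $A$. Every old vertex is a top or a bottom vertex, so $(*)$ applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sorts}}

For $H\subseteq H_0$ define an ordering $\rho_H$ of the vertices of $\widehat P$ as follows. Start with the ordering $\rho$ of Proposition~\ref{prop:diagram}. Replace each vertex of $Q$ by the two ends of its lateral edge, in the order given by $G_{D(H_0,H)}$. For a switch $F$, insert $m_F$ immediately after this pair if $F'$ precedes $F$ in $\rho$, and immediately before the pair otherwise. We claim that
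\begin{equation}\label{eq:claim}
\rho_H\text{ is geometric}\iff Z(H)\ne\emptyset .
\end{equation}

If $\rho_H$ is geometric, Lemma~\ref{lem:delete} shows that $G_{D(H_0,H)}$ is an LP digraph. Then $Z(H)\neq\emptyset$ by Propositions \ref{prop:diagram} and \ref{prop:hexagon}.

Conversely, let $Z(H)\ne\emptyset$. The same propositions give a program $\max\{c\cdot x:Bx\le b\}$ that orders the vertices of $Q$ by $\rho$ and has a $\tau$-perturbation $g$. Consider the prisms
\[
P_\lambda=\{(x,x_0):Bx\le b+\lambda x_0g,\ 0\le x_0\le1\}
\]
with objective $c\cdot x$. Choose $\delta$ so small that $\widehat{P_0}$ has the correct type and its vertices are ordered by $\rho_H$, except that the two ends of each lateral edge are tied. For small $\lambda>0$ the polytope $\widehat{P_\lambda}$ has the same type, and the ties are broken according to $\tau$. This proves \eqref{eq:claim}.

For $H=\emptyset$ all switches are off, and every admissible $y$ lies in $Y(T)$. The realization just described can then be computed in polynomial time. We read $y$ from a topological sort of $T$ and find $g$ by linear programming. The numbers $\delta$ and $\lambda$ have to satisfy polynomially many inequalities of bounded degree, which hold for all small positive values, so values of polynomial bit length suffice. This gives a rational 4-polytope and a linear function that orders its vertices by $\rho_\emptyset$. Let $\widehat G$ be the resulting LP digraph.

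Each $\rho_H$ arises from $\rho_\emptyset$ by exchanging disjoint pairs of consecutive, non-adjacent vertices. Hence it is a topological sort of $\widehat G$. By \eqref{eq:claim} and Lemma~\ref{lem:chords}, the sort $\rho_{H_\chi}$ is geometric exactly when $X(\chi)\ne\emptyset$. Theorem~\ref{thm:mnev} settles the case $d=4$.

For $d>4$ we use the pyramid operation of \cite{AMM}, placing the apex last. The extended ordering is geometric exactly when the original one is, because the base is a face and the objective value at the apex is free. \qed

\section{Monadic second-order characterizations}

We prove Theorem~\ref{thm:mso} by gluing two diagrams along a boundary of fixed size. This kind of argument was used for representable matroids by Mayhew, Newman and Whittle \cite{MNW}. It rests on the following standard composition theorem; see \cite{Ma}.
\begin{quote}
Fix a monadic second-order sentence and an integer $k$. The finite structures with $k$ named elements fall into finitely many classes such that, when two structures are glued along their named elements, the truth of the sentence depends only on their two classes.
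\end{quote}

For $p\ge2$ and a sign $\epsilon$, let $H_p^\epsilon$ be the hexagon system on $p+5$ variables with the sextuples
\[
(1,\ j,\ j+1,\ p+3,\ p+4,\ p+5),\qquad 2\le j\le p+1,
\]
all of sign $\epsilon$. Call the six variables $1,2,p+2,p+3,p+4,p+5$ \emph{marked}.

\begin{lem}\label{lem:count}
The systems $H_p^+$ and $H_q^-$ have solutions that agree on the marked variables if and only if $p<q$.
\end{lem}
\begin{proof}
Let $a_1<\dots<a_6$ be the marked values, and put
\[
\varphi(u)=\frac{u-a_1}{a_4-u},\qquad \kappa=1+\frac{a_{41}a_{65}}{a_{54}a_{61}}>1 .
\]
The function $\varphi$ maps $(a_1,a_4)$ increasingly onto $(0,\infty)$. For $a_1<u<v<a_4$ we have
\[
\frac{\varphi(v)}{\varphi(u)}-1=\frac{(v-u)\,a_{41}}{(u-a_1)(a_4-v)}=(\kappa-1)\,\Psi(a_1,u,v,a_4,a_5,a_6).
\]
So $H_p^+$ asks for $p$ steps from $a_2$ to $a_3$, each multiplying $\varphi$ by more than $\kappa$. Such steps exist exactly when $\varphi(a_3)/\varphi(a_2)>\kappa^p$. Similarly, the marked values extend to a solution of $H_q^-$ exactly when this ratio is less than $\kappa^q$. For fixed $a_1,a_4,a_5,a_6$ the ratio takes every value greater than 1.
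\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
Take $D(H_p^+,H_p^+)$ without its edge $s\to t$. On its left place the mirror image of $D(H_q^-,H_q^-)$, with the same signs, but without its vertex $r$ and its edge $s\to t$. Identify the two spines, except for the portions strictly between the second and third marked vertices. These portions enclose an unsigned face $E$. Add an edge $s\to t$ on the far left.

The common vertices occur in the same order on both spines, so the result is acyclic, and it is a diagram $D_{p,q}$. No signed triangle contains a common vertex. By Proposition~\ref{prop:hexagon} and Lemma~\ref{lem:count}, we have $Y(D_{p,q})\ne\emptyset$ exactly when $p<q$. So the candidate $G_{p,q}=G_{D_{p,q}}$ is an LP digraph exactly when $p<q$.

In the associated triangulated sphere, the vertices $s$, $t$, $o_E$ and the six marked vertices form a cycle of length 9. One side of this cycle, with its directions and signs, depends only on $p$. The other side depends only on $q$. A non-empty face of the prism is given by a simplex of the sphere, possibly empty, and one of the three non-empty faces of $[0,1]$. Two related faces always come from the same closed side of the cycle. Hence $G_{p,q}$ is obtained by gluing a structure $\mathcal A_p$ to a structure $\mathcal B_q$ along $3(9+9+1)=57$ named elements.

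Given a sentence, choose $p<p'$ with $\mathcal A_p$ and $\mathcal A_{p'}$ in the same class. The sentence has the same truth value on $G_{p,p'}$ and on $G_{p',p'}$. The first is an LP digraph and the second is not.
\end{proof}

\section{Concluding remarks}

By \cite{AMM}, either all topological sorts of an acyclic polytopal digraph give shellings or none does. We have shown that the same is true of geometric shellings in dimension three. From dimension four on, it is $\ER$-complete to pick out the geometric ones, even among the topological sorts of a known LP digraph. We have also seen that the characterization of Mihalisin and Klee breaks down as soon as a 3-polytope is multiplied by a segment.

Several questions remain. The polytopes $\widehat P$ are not simple, and we do not know whether Theorem~\ref{thm:sorts} holds for simple polytopes. The proof of Theorem~\ref{thm:three} uses the intermediate value theorem, so it does not show that rational values $f$ can be attained on a rational realization. Finally, it would be interesting to know whether LP digraphs can be recognized efficiently on products of two polygons or on polars of cyclic 4-polytopes.

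\section*{Appendix}

\begin{proof}[Proof of \eqref{eq:identity}]
Let $d_j=[j-1,j,j+1]$ be the change of slope at $y_j$. Writing the slope of a chord as the weighted mean of the slopes it spans gives
\[
[156]=\frac{y_{21}d_2+y_{31}d_3+y_{41}d_4}{y_{51}}+d_5,\qquad
[246]=\frac{y_{32}}{y_{42}}d_3+d_4+\mu d_5 .
\]
On the left side of \eqref{eq:identity} the terms in $d_2,d_4,d_5$ cancel. The coefficient of $d_3=[234]$ is
\[
\frac{y_{32}}{y_{42}}-\mu\frac{y_{31}}{y_{51}}
=\frac{y_{32}y_{64}y_{51}-y_{65}y_{31}y_{42}}{y_{42}y_{51}y_{64}} .
\]
In terms of the consecutive gaps $a,b,c,d,e$ of $y_1,\dots,y_6$, the numerator is
\[
b(d+e)(a+b+c+d)-e(a+b)(b+c)=bd(a+b+c+d+e)-ace=\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:det}]
Rename the six variables $z_1,\dots,z_6$. A common translation leaves $\Delta$ unchanged, and it changes the matrix only by adding multiples of columns to later columns. So we may assume $z_1=0$. Both sides then expand to
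\[
(z_2+z_5-z_4)\,z_3z_6-(z_3+z_6-z_4)\,z_2z_5 .\qedhere
\]
\end{proof}

\end{document}
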